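\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poisson}}

\title{When Does the Cascading Indian Buffet Process Terminate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cascading Indian buffet process (CIBP) is a prior on layered networks that fixes neither their depth nor their width. Inference with it, however, relies on the visible units having finitely many ancestors. This is known to hold when the mass and concentration parameters are both bounded over the layers. In this paper, we allow arbitrary mass parameters and show that, for bounded concentration parameters, the CIBP terminates almost surely if and only if a certain deterministic series diverges. We then remove both bounds and give conditions for termination and for survival that differ only by a factor arbitrarily close to one in an exponent. An example shows that this factor cannot be omitted. We use these criteria to locate the critical growth rate of each parameter.
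\end{abstract}

\section{Introduction}
A nonparametric prior lets the data decide how much of an infinite model to use. For this to be computationally meaningful, a finite set of observations should involve only a finite part of the model. The Indian buffet process (IBP) \citep{gg,ggs} has this property by construction. The cascading Indian buffet process of \citet{awg} stacks infinitely many IBPs to generate a deep belief network, and there finiteness requires a proof. Those authors showed that the cascade stops with probability one if its parameters are bounded uniformly in depth. Their theorem does not say how much growth is permitted, or when the network can be infinitely deep.

This paper answers these questions by combining the concavity of the IBP with large deviation estimates that are uniform in its parameters. We first attach a deterministic cost to each way in which the layers could shrink to nothing. We then use these costs to give a necessary and sufficient condition for termination, valid for bounded concentration parameters and any mass parameters. Next, we treat two completely arbitrary parameter sequences, for which we decide termination except in a borderline case. No monotonicity or regular growth is assumed in either result. Finally, we evaluate the criteria. For instance, with concentration one and mass $c\log m/\log\log m$ at depth $m$, the network is almost surely finite exactly when $c\le1$.

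\section{Bounded Cascades}
Number the layers $m=0,1,\dots$, with $K_0\ge1$ visible units in layer zero. The $K_m$ units of layer $m$ act as customers in a two-parameter IBP with mass $\alpha_m>0$ and concentration $\beta_m>0$. The dishes they select form layer $m+1$. The widths are therefore a Markov chain,
\begin{equation}\label{chain}
K_{m+1}\mid K_m\sim\Poi\bigl(f_m(K_m)\bigr),\qquad f_m=\alpha_mH_{\beta_m},
\end{equation}
where $H_\beta(K)=\sum_{k=1}^K\beta/(k+\beta-1)$. We extend $H_\beta$ to real $y\ge0$ with the digamma function $\psi$:
\begin{equation}\label{H}
H_\beta(y)=\beta\{\psi(y+\beta)-\psi(\beta)\}=\sum_{i\ge0}\frac{\beta y}{(\beta+i)(\beta+i+y)}.
\end{equation}
We say that the cascade \emph{terminates} if $\P(K_m=0)\to1$, and that it \emph{survives} otherwise. Theorem A.1 of \citet{awg} states that it terminates if $\sup_m\alpha_m<\infty$ and $\sup_m\beta_m<\infty$. The reason is that the chain drifts downward above a fixed width, and below that width it has a fixed chance of being absorbed.

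\section{Unbounded Cascades}
When the parameters grow, there may be no such fixed width. Absorption then requires a fluctuation that becomes rarer with depth, and we must decide whether one ever occurs.

\subsection{The cost of a sequence of widths}
Define the \emph{nominal widths} by removing the noise from Eqn~\eqref{chain}:
\[
x_0=K_0,\qquad x_{m+1}=f_m(x_m).
\]
Let $D(y\|\lambda)=y\log(y/\lambda)-y+\lambda$ be the Poisson rate function, with $D(0\|\lambda)=\lambda$, and $D(y\|0)=\infty$ for $y>0$. The \emph{cost} of a path $y_n,\dots,y_m$ of nonnegative reals is
\[
\mathcal C(y_n,\dots,y_m)=\sum_{j=n+1}^mD\bigl(y_j\,\|\,f_{j-1}(y_{j-1})\bigr).
\]
Following the nominal widths is free, and jumping from $x_{m-1}$ to zero costs $x_m$.

\subsection{An exact criterion}
The least cost of stopping at layer $m$, while staying near the nominal widths until then, is
\begin{equation}\label{I}
I_m=\min\bigl\{\mathcal C(x_0,y_1,\dots,y_{m-1},0):\ x_j/2\le y_j\le2x_j\text{ for }0<j<m\bigr\}.
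\end{equation}
Concavity of $f_{m-1}$ gives $x_m/2\le I_m\le x_m$. Our main result is that, if the $\beta_m$ are bounded, then for every sequence $(\alpha_m)$,
\begin{equation}\label{main}
\text{the CIBP terminates}\quad\Longleftrightarrow\quad\sum_{m\ge1}e^{-I_m}=\infty.
\end{equation}
If the $\alpha_m$ are also bounded, then so are $x_m$ and $I_m$, and we recover the earlier theorem.

The intuition is that $e^{-I_m}$ approximates the chance of stopping at layer $m$. An estimate of the logarithm of this chance would be too coarse to prove Eqn~\eqref{main}. However, $H_\beta$ grows only logarithmically, so each layer strongly damps the relative fluctuations of the one before it. The errors in Laplace's approximation then decay geometrically as we work back from layer $m$, and their total is small. The formal statement and proof are in Appendix~\ref{app:exact}.

\subsection{Removing the bound on the concentration}
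For large $\beta$ the function $H_\beta$ is almost linear, and the width can drift to zero over many layers. We therefore consider blocks of layers. For $n<m$ and $s>0$, let
\begin{equation}\label{J}
J(n,m)=\min_{y_j\ge0}\mathcal C(x_n,y_{n+1},\dots,y_{m-1},0),\qquad
S(s)=\sup_{n_0<n_1<\cdots}\ \sum_{i\ge0}e^{-sJ(n_i,n_{i+1})}.
\end{equation}
In Appendix~\ref{app:general} we prove that, for all sequences $(\alpha_m)$ and $(\beta_m)$,
\begin{equation}\label{general}
\begin{aligned}
S(1)=\infty&\quad\Longrightarrow\quad\text{the CIBP terminates},\\
S(s)<\infty\text{ for some }s<1&\quad\Longrightarrow\quad\text{the CIBP survives}.
\end{aligned}
\end{equation}
Blocks of length one show that $\sum_me^{-x_m}=\infty$ always suffices for termination. The property of the IBP behind the second implication is that $u\mapsto\sqrt{H_\beta(u^2)}$ is concave. It implies that almost emptying a layer costs almost as much as emptying it.

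\section{Growing the Parameters}
We apply the criteria to three families of priors. The calculations are in Appendix~\ref{app:examples}.

\paragraph*{Growing Mass}
Fix $\beta_m=\beta$, write $\ell_m=\log\log m$, and suppose that for large $m$
\begin{equation}\label{schedule}
\alpha_m\beta=\frac{\log m}{\ell_m-\psi(\beta)-t/\ell_m}.
\end{equation}
The cascade terminates if $t<1/2$ and survives if $t>1/2$. The series $\sum e^{-x_m}$ converges for every $t>0$, so the minimization in Eqn~\eqref{I} does affect the answer. For the simpler schedule $\alpha_m=c\log m/\log\log m$, termination holds exactly when $c\beta<1$, or when $c\beta=1$ and $\beta$ is at least $1.4616\ldots$, the positive zero of $\psi$.

\paragraph*{Growing Concentration}
Fix $\alpha_m=\alpha$. If $\alpha\le1$, the cascade terminates for every sequence $(\beta_m)$. If $\alpha>1$, let $v_*$ be the positive fixed point of $F(v)=\alpha\log(1+v)$, and set
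\begin{equation}\label{Q}
Q(\alpha)=\inf\Bigl\{\sum_{j=1}^kD(v_j\|F(v_{j-1})):\ k\ge1,\ v_0=v_*,\ v_k=0\Bigr\}.
\end{equation}
For $\beta_m\sim c\log m$, the cascade terminates if $cQ(\alpha)<1$ and survives if $cQ(\alpha)>1$.

\paragraph*{Alternating Layers}
By alternating very small and large concentrations, we construct a terminating CIBP for which both $S(1)$ and $\sum e^{-I_m}$ are finite. Its cheapest path to zero is a degenerate minimum of the cost, which produces an unbounded prefactor in the stopping probability. Thus Eqn~\eqref{main} needs an assumption on $(\beta_m)$, and the second line of Eqn~\eqref{general} is false with $s=1$.

\section{Discussion}
We have replaced a sufficient condition for termination of the CIBP by an exact one when the concentration is bounded, and by one that is sharp in the exponent in general. One case is left undecided: the $\beta_m$ are unbounded, $S(1)<\infty$, and $S(s)=\infty$ for every $s<1$. The alternating example indicates that settling it requires prefactors as well as costs.

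The closest earlier result is that of \citet{awg}. Later work on this prior has enlarged the class of graphs it can generate \citep{dal14,dal20}, and we know of no sharper termination theorem. The chain in Eqn~\eqref{chain} can also be read as a population model. \citet{jz} prove extinction under a fixed carrying capacity. \citet{gon} give separate sufficient conditions for extinction and survival of controlled branching processes in a varying environment. Transcribed to the CIBP with fixed $\beta$, their drift condition for extinction again asks for bounded mass, while their survival conditions require a mean that grows at least linearly in the population size. For linear $f_m$, extinction is equivalent to $\sum1/x_m=\infty$ \citep{agresti,kersting}. That criterion is a special case of Theorem~\ref{thm:general}.

Several of our tools have a history. Path costs are the basic object of the theory of \citet{fw}. They were applied to time-homogeneous branching systems, in a large population limit, by \citet{kz} and \citet{kl}. The form of Eqn~\eqref{main} recalls the criterion of \citet{hajek} for simulated annealing. Obtaining exponential bounds from a mollified subsolution of a dynamic programming equation is an idea found in \citet{dw}. What we add are estimates that hold uniformly over irregular, depth-dependent transition laws. Theorem~\ref{thm:general} uses only concavity properties of $f_m$, so it may also be useful for cascades built from other feature allocation priors.

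\appendix
\section{Preliminary Estimates}
Call $f$ \emph{admissible} if it is continuous, nondecreasing and concave on $[0,\infty)$, vanishes exactly at $0$, and $u\mapsto\sqrt{f(u^2)}$ is concave on $[0,\infty)$.

\begin{lemma}\label{lem:H}
The function $H=H_\beta$ is admissible, $H(1)=1$, and
\[
\beta\log(1+y/\beta)\le H(y)\le(1+\beta)\log(1+y/\beta).
\]
For $y\ge1$ we have $yH'(y)\le2\beta$ and $y^2|H''(y)|\le3\beta$.
\end{lemma}
\begin{proof}
We have $\psi'(t)=\int_0^\infty e^{-tv}w(v)\,dv$, where $w(v)=v/(1-e^{-v})$ is increasing and $1\le w(v)\le1+v$. Hence $t^{-1}\le\psi'(t)\le t^{-1}+t^{-2}$ and $0<-\psi''(t)\le t^{-2}+2t^{-3}$. These give every claim except the concavity of $G(u)=\sqrt{H(u^2)}$.

The function $t\psi'(t)=\int_0^\infty e^{-v}w(v/t)\,dv$ decreases, so $-yH''/H'\ge y/(y+\beta)$. Termwise differentiation of Eqn~\eqref{H} gives $yH'/H\ge\beta/(y+\beta)$. With $y=u^2$, it follows that $uG''/G'=1-yH'/H+2yH''/H'\le0$.
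\end{proof}

We will use the elementary bounds
\begin{equation}\label{Dbounds}
\frac{(z-w)^2}{2\max(z,w)}\le D(z\|w)\le\frac{(z-w)^2}{w}.
\end{equation}
For $Y\sim\Poi(\mu)$, Chernoff's inequality bounds $\P(Y\le y)$ for $y\le\mu$, and $\P(Y\ge y)$ for $y\ge\mu$, by $e^{-D(y\|\mu)}$. Thus $\P(D(Y\|\mu)>u)\le2e^{-u}$, and integration gives
\begin{equation}\label{mgf}
\E e^{tD(Y\|\mu)}\le\frac{1+t}{1-t},\qquad0\le t<1.
\end{equation}

\begin{lemma}\label{lem:laplace}
Let $U\in C^2[0,\infty)$ satisfy $|U'|,|U''|\le A\le x/20$. For $0<\lambda\le2$, put $W(\lambda)=\min_{z\ge0}\{U(z)+xD(z\|\lambda)\}$. The minimizer satisfies $z_*=\lambda e^{-U'(z_*)/x}$, the function $W$ is $C^2$ with $|W'|,|W''|\le3A$, and for $Y\sim\Poi(x\lambda)$,
\[
\bigl|\log\E e^{-U(Y/x)}+W(\lambda)\bigr|\le21A/x.
\]
\end{lemma}
\begin{proof}
A minimizer exists and is positive. It therefore solves the stated equation, and $z_*<3$. On $[0,3]$ the map $z\mapsto ze^{U'(z)/x}$ has derivative at least $1/2$. So $z_*$ is unique and is $C^1$ in $\lambda$, with derivative in $(0,2]$. The bounds on $W$ follow from $W'=x(1-z_*/\lambda)=x(1-e^{-U'(z_*)/x})$.

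Let $B(z)=U(z)-U(z_*)-U'(z_*)(z-z_*)$ and $Y_*\sim\Poi(xz_*)$. Exponential tilting gives
\[
\E e^{-U(Y/x)}=e^{-W(\lambda)}\,\E e^{-B(Y_*/x)}.
\]
With $v=|z-z_*|$, Eqn~\eqref{Dbounds} yields
\[
|B(z)|\le A\min(v^2/2,2v)\le\frac{7Av^2}{2(3+v)}\le7AD(z\|z_*).
\]
Eqn~\eqref{mgf} with $t=7A/x\le0.35$ now gives $\E e^{|B(Y_*/x)|}\le e^{3t}$. This proves the upper bound. The lower bound follows from $\E e^{-B}\ge1/\E e^{B}$.
\end{proof}

For the rest of this appendix and the next, the $f_j$ are any admissible functions. Put
\[
Z_j=\frac{K_j}{x_j},\qquad g_j(z)=\frac{f_j(x_jz)}{x_{j+1}},\qquad\rho_j=\max_{0\le z\le1}\{g_j(z)-z\}\in[0,1].
\]
Each $g_j$ is admissible with $g_j(1)=1$. By Jensen's inequality $\E Z_j\le1$. Concavity also gives
\begin{equation}\label{conc}
\begin{gathered}
g_j(cz)\le cg_j(z)\quad(c\ge1),\qquad g_j(z)-z\ge\rho_j\min(z,1-z)\quad(z\le1),\\
g_j(z)\le1+(1-\rho_j)(z-1)\quad(z\ge1).
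\end{gathered}
\end{equation}
In the coordinates $z_j=y_j/x_j$, a path costs $\sum_jx_jD(z_j\|g_{j-1}(z_{j-1}))$.

Define the one-sided rate $d(w\|\lambda)=D(\min(w,\lambda)\|\lambda)$. It is homogeneous of degree one and nondecreasing in $\lambda$. Replacing $D$ by $d$ does not change $J(n,m)$. Indeed, the path $z'_j=\min\{z_j,g_{j-1}(z'_{j-1})\}$ has $D$-cost at most the $d$-cost of $z$. In particular, there is an optimal path with $z_j\le g_{j-1}(z_{j-1})\le1$, which we call \emph{reduced}. Note also that enlarging $[n,m]$ cannot increase $J(n,m)$.

\begin{lemma}\label{lem:stretch}
For $0<b<1$ let $\phi(z)=\{(\sqrt z-b)_+/(1-b)\}^2$. Then for all $z,w\ge0$,
\[
d\bigl(\phi(w)\,\|\,g_j(\phi(z))\bigr)\le(1-b)^{-2}\,d\bigl(w\,\|\,g_j(z)\bigr).
\]
\end{lemma}
\begin{proof}
If $\sqrt z\ge b$, then $\sqrt z=b+(1-b)\sqrt{\phi(z)}$, so admissibility gives $\sqrt{g_j(z)}\ge b+(1-b)\sqrt{g_j(\phi(z))}$. Hence $g_j(\phi(z))\le\phi(g_j(z))$, which is also trivially true when $\sqrt z<b$. It remains to show that $d((v-b)_+^2\|(u-b)_+^2)\le d(v^2\|u^2)$. Only $u>\max(v,b)$ needs checking, and then
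\[
d(v^2\|u^2)=4\int_0^{u-v}(u-r)\log\Bigl(1+\frac r{u-r}\Bigr)dr.
\]
The shift does not lengthen the range of integration. It lowers the integrand because $t\log(1+r/t)$ increases with $t$.
\end{proof}

\begin{lemma}\label{lem:J}
Let $\tau=\tau(n,m)=\sum_{j=n+1}^m1/x_j$ and $R=R(n,m)=\sum_{j=n}^{m-1}\rho_j$. Then
\[
\frac1{2\tau}\le J(n,m)\le\frac{36(4R+1)}{\tau}.
\]
\end{lemma}
\begin{proof}
On a reduced path, the deficits $\Delta_j=g_{j-1}(z_{j-1})-z_j$ sum to at least one. By Eqn~\eqref{Dbounds} and Cauchy--Schwarz, the cost is at least $\sum x_j\Delta_j^2/2\ge1/(2\tau)$.

For the upper bound, split $\{n+1,\dots,m\}$ greedily into maximal runs $[k,l]$ with $\sum_{j=k}^{l-1}\rho_j\le1/4$. There are at most $4R+1$ runs, so one of them has $\tau'=\sum_{j=k}^l1/x_j\ge\tau/(4R+1)$. Start from $z_{k-1}=1$ and use the deficits $\Delta_j=3/(4x_j\tau')$ on that run. Then $1/4\le z_j\le1$ and $z_l\le1/2$, and the cost is at most $4\sum x_j\Delta_j^2=9/(4\tau')$. With $b=3/4$, the path $\phi(z_j)$ goes from one to zero. By Lemma~\ref{lem:stretch}, its $d$-cost is at most $36/\tau'$.
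\end{proof}

\section{Proof of the General Criterion}\label{app:general}
\begin{theorem}\label{thm:general}
Let $K_0\ge1$ and $K_{m+1}\mid K_m\sim\Poi(f_m(K_m))$, where the $f_m$ are admissible. This includes every CIBP.
\begin{enumerate}
\item[(i)] If $S(1)=\infty$, the chain terminates.
\item[(ii)] If $S(s)<\infty$ for some $s\in(0,1)$, the chain survives.
\end{enumerate}
\end{theorem}

Both parts use the observation that
\begin{equation}\label{Jinf}
S(s)<\infty\text{ for some }s>0\quad\Longrightarrow\quad\inf_{m>n}J(n,m)\to\infty\ \text{ and }\ x_n\to\infty.
\end{equation}
If the first limit failed, there would be infinitely many disjoint blocks of bounded cost. The second follows because $J(n,n+1)=x_{n+1}$.

\begin{proof}[Proof of (i)]
Suppose that $p_j=\P(K_j>0)$ decreases to $p>0$. We show that $S(1)<\infty$. Let $\varepsilon_j=(\E[Z_j\mid K_j>0]-1)_+$, so that $1+\varepsilon_j\le1/p$. Jensen's inequality gives $\E[Z_{j+1}\mid K_{j+1}>0]\le g_j(1+\varepsilon_j)p_j/p_{j+1}$. By Eqn~\eqref{conc},
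\begin{equation}\label{eps}
\varepsilon_{j+1}\le(1-\rho_j)\varepsilon_j+h_j,\qquad h_j=(p_j/p_{j+1}-1)/p,\qquad\sum_jh_j<\infty.
\end{equation}

We claim that
\begin{equation}\label{lower}
\P(K_m=0\mid K_n>0)\ge e^{-(1+\varepsilon_n)J(n,m)}.
\end{equation}
Take a reduced optimal path and write $z_j=\kappa_jg_{j-1}(z_{j-1})$, with $\kappa_j\in[0,1]$ and $\kappa_m=0$. Let $\tilde\P$ be the law of the chain that starts from the law of $K_n$ given $K_n>0$, and whose Poisson mean at layer $j$ is multiplied by $\kappa_j$. Induction with Jensen's inequality and Eqn~\eqref{conc} gives $\tilde\E Z_j\le(1+\varepsilon_n)z_j$. The relative entropy of $\tilde\P$ with respect to $\P(\cdot\mid K_n>0)$, on layers $n$ to $m$, is therefore
\[
\sum_{j=n+1}^mx_j\,\tilde\E[g_{j-1}(Z_{j-1})]\,D(\kappa_j\|1)\le(1+\varepsilon_n)J(n,m).
\]
Since $\tilde\P(K_m=0)=1$, this entropy is at least $-\log\P(K_m=0\mid K_n>0)$, which proves the claim.

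Fix $n_0<n_1<\cdots$ and write $J_i=J(n_i,n_{i+1})$. The events $\{K_{n_i}>0,\,K_{n_{i+1}}=0\}$ are disjoint, so $\sum_ie^{-(1+\varepsilon_{n_i})J_i}\le1/p$. In particular $S(1/p)<\infty$, and Eqn~\eqref{Jinf} applies. We have $e^{-J}-e^{-(1+\varepsilon)J}\le\varepsilon Je^{-J}\le\varepsilon\min(1,1/J)$, so Lemma~\ref{lem:J} gives
\[
\sum_ie^{-J_i}\le\frac1p+2\sum_i\varepsilon_{n_i}\min\{1,\tau(n_i,n_{i+1})\}.
\]
We must bound the last sum independently of $(n_i)$. This is immediate if $\sum1/x_j<\infty$. Otherwise, fix $0=N_0<N_1<\cdots$ and a constant $C$ with $1\le\tau(N_k,N_{k+1})\le C$. By Eqn~\eqref{Jinf} and Lemma~\ref{lem:J}, $R(N_k,N_{k+1})\ge1$ for large $k$. Put $\bar h_k=\sum_{N_k\le j<N_{k+1}}h_j$. Then Eqn~\eqref{eps} gives $\varepsilon_{N_{k+1}}\le e^{-1}\varepsilon_{N_k}+\bar h_k$ for large $k$, so $\sum_k\varepsilon_{N_k}<\infty$. The terms with $n_i\in[N_k,N_{k+1})$ contribute at most $(C+1)(\varepsilon_{N_k}+\bar h_k)$, which is summable in $k$.
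\end{proof}

For part (ii) we replace each $g_j$ by $\min(g_j,1)$. This preserves admissibility, $x_j$ and $\rho_j$. It also preserves $J$, since reduced paths stay in $[0,1]$, and it makes the chain stochastically smaller. We may thus assume that $g_j\le1$.

\begin{lemma}\label{lem:window}
For each $s\in(0,1)$ there are $a\in(0,1/2)$ and $\gamma>0$ such that, whenever $\tau(n,m)\le\gamma$, the chain started from any $Z_n\ge1-a$ satisfies
\[
\P\Bigl(\min_{n\le j\le m}Z_j\le a\Bigr)\le e^{-sJ(n,m)}.
\]
\end{lemma}
\begin{proof}
Write $J=J(n,m)$. Let $V_j(z)$ be the smaller of $J$ and the least $d$-cost of a path from $z$ at layer $j$ to zero at layer $m$. Thus $V_m(z)=J\mathbf 1\{z>0\}$. Each $V_j$ is nondecreasing, $V_j(0)=0$, $V_n=J$ on $[1,\infty)$, and
\begin{equation}\label{sub}
V_j(z)\le x_{j+1}d(w\|g_j(z))+V_{j+1}(w)\qquad\text{for all }z,w\ge0.
\end{equation}
Choose $b,\theta\in(0,1)$ so that $q=(1-b)^2/(1+2b)$ satisfies $\theta q>s$. Let $\pi$ be a smooth probability density supported in $[1+b,1+2b]$, and define
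\[
U_j(z)=q\int V_j(\phi(cz))\,\pi(c)\,dc.
\]
By Lemma~\ref{lem:stretch} and Eqn~\eqref{conc}, $d(\phi(cw)\|g_j(\phi(cz)))\le q^{-1}d(w\|g_j(z))$ on the support of $\pi$. Hence the $U_j$ also satisfy Eqn~\eqref{sub}. With $a=b^2/(1+2b)$, we have $U_j=0$ on $[0,a]$ and $U_n=qJ$ on $[1-a,\infty)$. Differentiating $U_j(z)=q\int V_j(\phi(t))\pi(t/z)z^{-1}dt$ shows that $U_j$ is smooth and $|U_j'|,|U_j''|\le A:=C_bJ$, where $C_b$ depends only on $b$ and $\pi$.

We claim that, for a constant $C$ depending only on $s$,
\[
\E\bigl[e^{-\theta U_{j+1}(Z_{j+1})}\mid Z_j\bigr]\le\exp\{-\theta U_j(Z_j)+CJ/x_{j+1}\}.
\]
This is trivial when $Z_j=0$. If $A\le x_{j+1}/20$, it follows from Lemma~\ref{lem:laplace} with $U=U_{j+1}$ and the inequality $\E X^\theta\le(\E X)^\theta$, since Eqn~\eqref{sub} gives $W(g_j(Z_j))\ge U_j(Z_j)$. If $A>x_{j+1}/20$, then Eqns~\eqref{sub} and~\eqref{mgf} bound the left side by $e^{-\theta U_j(Z_j)}(1+\theta)/(1-\theta)$. This suffices, because $J/x_{j+1}>1/(20C_b)$.

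So $\exp\{-\theta U_j(Z_j)-CJ\tau(n,j)\}$ is a supermartingale. Stopping it when $Z_j\le a$ bounds the required probability by $e^{-(\theta q-C\gamma)J}$. Take $\gamma=(\theta q-s)/C$.
\end{proof}

\begin{proof}[Proof of (ii)]
Since $\P(Z_n\ge1)>0$ for every $n$, it is enough to prove survival from $Z_n\ge1$ for some $n$. If $\sum1/x_j<\infty$, this follows for large $n$ from Lemma~\ref{lem:window} and Eqn~\eqref{Jinf}, on letting $m\to\infty$.

Otherwise, since $x_j\to\infty$, we can choose $n_0<n_1<\cdots$ with $\gamma/4\le\tau(n_i,n_{i+1})\le\gamma/2$. Let $E_i$ be the event that $Z_j\ge1-a$ for some $j\in[n_i,n_{i+1})$ and that $Z$ subsequently enters $[0,a]$ by layer $n_{i+2}$. Let $F_i$ be the event that $a<Z_j<1-a$ for all $j\in[n_i,n_{i+1})$. A chain that starts from $Z_{n_k}\ge1$ and enters $[0,a]$ must realize $E_i$ or $F_i$ for some $i\ge k$. It therefore suffices to give summable bounds on their probabilities that do not depend on the starting point.

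Applying Lemma~\ref{lem:window} at the first such $j$ gives $\P(E_i)\le e^{-sJ(n_i,n_{i+2})}$. These bounds sum to at most $2S(s)$. Next write $R_i=R(n_i,n_{i+1})$ and $J_i=J(n_i,n_{i+1})$. On $F_i$, Eqn~\eqref{conc} gives
\[
\sum_{j=n_i}^{n_{i+1}-2}\{g_j(Z_j)-Z_{j+1}\}\ge aR_i-2.
\]
As $g_j\le1$, the $j$th summand has conditional moment generating function at most $e^{t^2/(2x_{j+1})}$ for $t\ge0$. Hence $\P(F_i)\le\exp\{-(aR_i-2)_+^2/\gamma\}$. Lemma~\ref{lem:J} gives $J_i\le144(4R_i+1)/\gamma$, and $J_i\to\infty$. Thus $\P(F_i)\le e^{-J_i}$ for large $i$, which is summable.
\end{proof}

If $\sum\rho_j<\infty$, Lemma~\ref{lem:J} shows that $J$ is comparable to $1/\tau$. The theorem then says that termination is equivalent to $\sum1/x_j=\infty$. Linear $f_j$ correspond to $\rho_j=0$.

\section{Proof of the Exact Criterion}\label{app:exact}
\begin{theorem}\label{thm:exact}
Suppose that $\beta_m\le\bar\beta<\infty$ for all $m$, and let the $\alpha_m>0$ be arbitrary. Then the CIBP terminates if and only if $\sum_me^{-I_m}=\infty$.
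\end{theorem}

If $\sum e^{-x_m}=\infty$, then the series diverges because $I_m\le x_m$, and the CIBP terminates by Theorem~\ref{thm:general}(i). For the theorem we may therefore assume that $\sum e^{-x_m}<\infty$. The nominal widths can be very irregular, so we introduce their envelope
\[
\chi_m=\min_{i\ge0}\{x_i+|i-m|\}.
\]
It satisfies $\chi_m\le x_m$ and $|\chi_{m+1}-\chi_m|\le1$. Moreover, $\chi_m\to\infty$ if $x_m\to\infty$, and $\sum e^{-\chi_m}\le3\sum e^{-x_m}$.

We return to the original, untruncated $g_j$. Lemma~\ref{lem:H} has two consequences. First, if $x_j\to\infty$, then $g_j\to1$ in $C^2$ on compact subsets of $(0,\infty)$. Second, for $k\ge1$,
\begin{equation}\label{glow}
\frac1{g_j(k/x_j)}\le1+\frac{2\beta_j\log_+(x_j/k)}{H_{\beta_j}(k)},\qquad H_{\beta_j}(k)\ge\max\{1,\beta_j\log(k/\bar\beta)\}.
\end{equation}

\begin{lemma}\label{lem:sharp}
Assume only that $\beta_j\le\bar\beta$ and $x_j\to\infty$, and fix $\eta\in(0,1/2)$. Let $m\to\infty$ through layers with $x_m\le2\chi_m$, and put $r=\lceil\log\chi_m\rceil$ and $n=m-r$. Then, uniformly over states $z\ge\eta$,
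\[
\P(Z_j\ge\eta\text{ for }n\le j<m,\ K_m=0\mid Z_n=z)\le(1+o(1))e^{-I_m},
\]
and equality holds uniformly over states $z\in[\eta,1/\eta]$.
\end{lemma}
\begin{proof}
Since $\chi_m\le x_0+m$, we have $n\to\infty$. Put $N=x_m$. For large $m$ and $n\le j\le m$, we have $x_j\ge\chi_m-r\ge N/3$. Fix a smooth nondecreasing $\zeta:[0,\infty)\to[\eta/2,2/\eta]$ that is the identity on $[\eta,1/\eta]$, is eventually constant, and satisfies $\zeta(z)\le z$ for $z\ge\eta$. Let $\hat g_j=g_j\circ\zeta$, and let $\hat Z$ be the chain with $\hat g_j$ in place of $g_j$. There is a $\delta=o(1)$ that bounds $|\hat g_j-1|$, $|\hat g_j'|$ and $|\hat g_j''|$ for all $n\le j<m$. Define
\begin{equation}\label{recursion}
V_{m-1}=N\hat g_{m-1},\qquad V_{j-1}(z)=\min_{w\ge0}\{V_j(w)+x_jD(w\|\hat g_{j-1}(z))\}.
\end{equation}
By backward induction, Lemma~\ref{lem:laplace} and the chain rule give $|V_j'|,|V_j''|\le A_j:=N(6\delta)^{m-j}$. As $\sum_jA_j/x_j=o(1)$, iterating the same lemma yields, uniformly in $z$,
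\begin{equation}\label{hat}
\E\bigl[e^{-N\hat g_{m-1}(\hat Z_{m-1})}\mid\hat Z_n=z\bigr]=e^{-V_n(z)+o(1)}.
\end{equation}

Next we show that $V_n=I_m+o(1)$ uniformly. We have $A_n\le2(6e\delta)^r=o(1)$, and $V_n$ is constant beyond a fixed point, so $V_n=V_n(1)+o(1)$. The path attaining $V_n(1)$ satisfies $z_j=\hat g_{j-1}(z_{j-1})e^{-V_j'(z_j)/x_j}=1+o(1)$, so $\hat g_j=g_j$ along it. Preceded by the nominal widths, it is feasible in Eqn~\eqref{I}. Thus $I_m\le V_n(1)$. Conversely, $\hat g_j=g_j$ along any path feasible in Eqn~\eqref{I}, so such a path costs at least $V_n(z_n)=V_n(1)+o(1)$.

We can couple the chains so that $\hat Z_j\le Z_j$ and $\hat g_j(\hat Z_j)\le g_j(Z_j)$ for as long as $Z$ stays in $[\eta,\infty)$. With Eqn~\eqref{hat}, this proves the upper bound. For $z\in[\eta,1/\eta]$, we can instead make the chains agree until they leave that interval. By Chernoff's inequality, this happens before layer $m$ with probability at most $2re^{-cN}$, where $c=c(\eta)>0$. That event contributes at most $2re^{-cN-(1-\delta)N}=o(e^{-N})$ to Eqn~\eqref{hat}. Since $I_m\le N$, the lower bound follows.
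\end{proof}

\begin{proof}[Proof that survival implies convergence]
Let $p>0$ be the survival probability, and put $u_j=\E[1/Z_j;K_j>0]$. A $\Poi(\mu)$ variable satisfies $\E[1/Y;Y>0]\le\E[2/(Y+1)]\le2/\mu$. By Eqn~\eqref{glow},
\[
u_{j+1}\le2\,\E[1+2\bar\beta\log_+(1/Z_j);K_j>0]\le C+u_j/2.
\]
So $(u_j)$ is bounded. As also $\E Z_j\le1$, there is an $\eta\in(0,1/2)$ with $\P(\eta\le Z_j\le1/\eta)\ge p/2$ for all $j$. Lemma~\ref{lem:sharp} gives $\P(K_{m-1}>0,K_m=0)\ge(p/4)e^{-I_m}$ for all large $m$ with $x_m\le2\chi_m$. These events are disjoint, so the corresponding terms $e^{-I_m}$ are summable. When $x_m>2\chi_m$ we have $I_m\ge x_m/2>\chi_m$, so the remaining terms are summable too.
\end{proof}

\begin{proof}[Proof that convergence implies survival]
Fix $\eta\in(0,1/2)$ with $D(\eta\|1)>0.95$. Start the chain at a large layer $n$ from $K_n=\lceil x_n\rceil$, a state of positive probability. Let
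\[
\sigma=\inf\{j>n:Z_j<\chi_j^{-2}\}.
\]
It suffices to show that $\P(\sigma<\infty)\to0$ as $n\to\infty$. Below, constants do not depend on $n$, and $o(1)$ terms are uniform over layers beyond $n$. On $\{\sigma>j\}$ we have $K_j\ge1$ and $x_j/K_j\le\chi_j^2$, so Eqn~\eqref{glow} gives
\begin{equation}\label{alive}
g_j(Z_j)\ge1/(C\log\chi_{j+1}).
\end{equation}

\emph{Step 1: narrow layers are rare.} We show that, for $j\ge n$,
\begin{equation}\label{rare}
\P(\sigma>j,\ Z_j<\eta)\le Ce^{-0.9\chi_j}.
\end{equation}
If $Z_{i-1}\ge\eta$, then $g_{i-1}(Z_{i-1})\ge1-o(1)$, so $Z_i<\eta$ has conditional probability at most $e^{-0.9\chi_i}$. Next condition on any history up to layer $i$ with $\sigma>i$. By Eqn~\eqref{alive} and Chernoff's inequality, $K_{i+1}\ge x_{i+1}/(2C\log x_{i+1})$ with probability $1-o(1)$. In that case Eqn~\eqref{glow} gives $g_{i+1}(Z_{i+1})\ge1-o(1)$. Hence $Z_{i+2}<\eta$ has conditional probability $o(1)$, which is at most $e^{-4}$ for large $n$. Now decompose the event in Eqn~\eqref{rare} by the layer $i$ at which the current run of values below $\eta$ began. Its probability is at most
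\[
\sum_{n<i\le j}e^{-0.9\chi_i-4\lfloor(j-i)/2\rfloor},
\]
and $\chi_i\ge\chi_j-(j-i)$ proves Eqn~\eqref{rare}.

\emph{Step 2: a recursion for $a_m=\P(\sigma=m)$.} Let $m>n$, and write $\chi=\chi_m$ and $r=\lceil\log\chi\rceil$. Suppose first that $x_m>\chi^2$. On $\{\sigma>m-1\}$, the conditional mean of $K_m$ is at least $x_m/(C\log\chi)$, which exceeds both $2x_m/\chi^2$ and $8\chi$. Chernoff's inequality gives $a_m\le e^{-\chi}$.

Now suppose that $x_m\le\chi^2$. Then $\sigma=m$ forces $K_m=0$, so
\[
a_m=\E\bigl[e^{-f_{m-1}(K_{m-1})};\ \sigma>m-1\bigr].
\]
We cover this expectation by three events.

(a) \emph{$K_{m-1}\le\chi^{0.9}$.} This requires $m-1>n$. Condition on the history up to layer $m-2$, and put $\Lambda=f_{m-2}(K_{m-2})$. If $\Lambda\ge2\chi$, the event has probability at most $e^{-\chi}$. If $\Lambda<2\chi$, the probability that $1\le K_{m-1}\le\chi^{0.9}$ is at most $2(2\chi)^{\chi^{0.9}}e^{-\Lambda}$. By Eqn~\eqref{alive}, the integrand is at most $e^{-\chi/(C\log\chi)}$, and the product of these two bounds is at most $e^{-\Lambda}/2$. Since $\E[e^{-\Lambda};\sigma>m-2]\le a_{m-1}$, this event contributes at most $e^{-\chi}+a_{m-1}/2$.

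(b) \emph{$K_{m-1}>\chi^{0.9}$, and $Z_j<\eta$ for some $\max(n,m-r)\le j<m$.} By Eqn~\eqref{glow}, $1/g_{m-1}(Z_{m-1})\le1+4/0.9+o(1)<6$. By Eqn~\eqref{rare}, the contribution is at most $Cre^{-0.9(\chi-r)}e^{-\chi/6}\le e^{-\chi}$.

(c) \emph{$Z_j\ge\eta$ for all $\max(n,m-r)\le j<m$.} The integrand is at most $e^{-x_m/2}$, which is at most $e^{-\chi}$ if $x_m>2\chi$. If $x_m\le2\chi$ and $m-r\ge n$, Lemma~\ref{lem:sharp} bounds the contribution by $2e^{-I_m}$. If $m-r<n$, then $\chi>e^{m-n}$. All such $m$ together therefore contribute at most
\[
\sum_{k\ge1}\exp\Bigl\{-\tfrac12\max\bigl(e^k,\inf_{j\ge n}\chi_j\bigr)\Bigr\}=o(1).
\]

Summing over $m>n$, with $a_n=0$, we obtain
\[
\P(\sigma<\infty)\le\tfrac12\P(\sigma<\infty)+\sum_{m>n}\bigl(3e^{-\chi_m}+2e^{-I_m}\bigr)+o(1).
\]
Both series converge, so $\P(\sigma<\infty)\to0$.
\end{proof}

\section{Proofs for the Examples}\label{app:examples}
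Every positive width has positive probability at every layer $m\ge1$, so termination is unaffected by changing finitely many parameters. By coupling, it is also preserved when the $\alpha_m$ are decreased.

\begin{proposition}
Let $\beta_m=\beta$. Under Eqn~\eqref{schedule}, the CIBP terminates for $t<1/2$ and survives for $t>1/2$. If $\alpha_m=c\log m/\log\log m$ for large $m$, it terminates if and only if either $c\beta<1$, or $c\beta=1$ and $\psi(\beta)\ge0$.
\end{proposition}
\begin{proof}
Write $\ell=\ell_m$ and $u_m=(1+t/\ell^2)\log m$. From $\psi(y+\beta)=\log y+O(1/y)$ we get $f_m(u_m)=u_{m+1}(1+o(\ell^{-2}))$. Since $x_{m+1}\ge\alpha_m\min(x_m,1)$, eventually $x_m\ge1$. On $[1,\infty)$ we have $yH_\beta'/H_\beta\le q$ for some $q<1$. Hence
\[
|\log(x_{m+1}/u_{m+1})|\le q\,|\log(x_m/u_m)|+o(\ell^{-2}),
\]
and so $x_m=u_m(1+o(\ell^{-2}))$. In particular $\chi_m\sim x_m$, and the proof of Lemma~\ref{lem:sharp} applies to all large $m$.

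In the notation of that proof, $g_j'(z)=(1+o(1))/(z\ell)$ on compact subsets of $(0,\infty)$, and $\delta=O(1/\ell)$. The minimizer that defines $V_{m-2}(1)$ in Eqn~\eqref{recursion} is $1-(1+o(1))/\ell$. Therefore
\[
V_{m-2}(1)=N\bigl\{1-\ell^{-2}+\tfrac12\ell^{-2}+o(\ell^{-2})\bigr\}.
\]
For $j\le m-2$ the minimizer is within $O(A_j/x_j)$ of one, so $0\le V_j(1)-V_{j-1}(1)=O(A_j^2/x_j)$. These differences sum to $O(N\ell^{-4})$. As $I_m=V_n(1)+o(1)$,
\[
I_m=\bigl\{1+(t-\tfrac12+o(1))\ell^{-2}\bigr\}\log m.
\]
Theorem~\ref{thm:exact} gives the first claim. The second follows by comparison with the schedules $t=0$ and $t=1$.
\end{proof}

\begin{proposition}
Let $\alpha_m=\alpha$. If $\alpha\le1$, the CIBP terminates. If $\alpha>1$, then $0<Q(\alpha)<\infty$. If moreover $\beta_m\sim c\log m$ with $c>0$, the CIBP terminates for $cQ(\alpha)<1$ and survives for $cQ(\alpha)>1$.
\end{proposition}
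\begin{proof}
If $\alpha\le1$, then $x_m\le x_0$, because $H_\beta(y)\le y$ for $y\ge1$. Hence $S(1)=\infty$. Let $\alpha>1$ and $Q=Q(\alpha)$. Considering the first step below $v_*/2$ shows that $0<D(v_*/2\|F(v_*/2))\le Q\le v_*$. Lemma~\ref{lem:H} gives
\[
\beta_mF(y/\beta_m)\le f_m(y)\le(1+\beta_m)F(y/\beta_m).
\]
Thus $x_m/\beta_m$ is eventually trapped between orbits of $(1\pm\epsilon)F$, for each small $\epsilon>0$. These orbits converge to the positive fixed points, so $x_m/\beta_m\to v_*$.

If $cQ<1$, fix a path in Eqn~\eqref{Q} that has cost below $1/c$ and is positive before its last step $k$. Scaling it by $\beta_n$ gives $J(n,n+k)\le\log n$ for large $n$. Blocks of length $k$ then give $S(1)=\infty$.

If $cQ>1$, choose $c'<c$ with $c'Q>1$, and put $B=c'\log n$. For large $n$ we have $x_n\ge Bv_*$. We also have $f_j(y)\ge BF(y/B)$ for all $j\ge n$, because $\beta F(y/\beta)$ increases with $\beta$. Comparing $d$-costs gives $J(n,m)\ge BQ$ for all $m>n$. So $S(s)<\infty$ whenever $sc'Q>1$. In both cases Theorem~\ref{thm:general} applies.
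\end{proof}

\begin{proposition}
There is a terminating CIBP with $S(1)<\infty$ and $\sum_me^{-I_m}<\infty$.
\end{proposition}
\begin{proof}
Let $h(v)=D(v\|e^2)+4\log(1+v)$. Then $h'(1)=0$ and $h''(v)=(v-1)^2/\{v(1+v)^2\}$. So $h$ has minimum $h(1)\in(0,e^2)$, and $h(v)-h(1)=O((v-1)^4)$ near one. For $i\ge0$ define $B_i$ by
\[
h(1)B_i=\log(i+i_0)+\tfrac98\log\log(i+i_0),
\]
with $i_0$ large enough that $B_i\ge1$. Set $\alpha_{2i}=e^2B_i$, $\alpha_{2i+1}=4$ and $\beta_{2i+1}=B_i$. As $\beta\to0$, $H_\beta\to1$ locally uniformly on $(0,\infty)$. We can therefore choose the $\beta_{2i}$ successively so that
\[
|f_{2i}(y)-e^2B_i|\le1\qquad\text{for }1/(i+1)\le y\le(i+1)x_{2i}.
\]
Then all $x_j\ge1$, and $x_{2i+2}=O(B_i)$.

Take a reduced optimal path for $J(n,m)$, and extend it at no cost so that its endpoints are even. Let $i$ be the first index for which the path has $y_{2i+2}<1/(i+2)$. Then $1/(i+1)\le y_{2i}\le x_{2i}$. With $y=y_{2i+1}$, the steps to layers $2i+1$ and $2i+2$ cost at least
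\[
D(y\|e^2B_i)+f_{2i+1}(y)-O(1)\ge B_ih(y/B_i)-O(1)\ge h(1)B_i-O(1).
\]
The pair $\{2i+1,2i+2\}$ meets $(n,m]$, and it meets at most two blocks of any partition. Hence $S(1)\le C\sum_ie^{-h(1)B_i}<\infty$. The same two-step bound applies to $I_{2i+2}$, and $I_{2i+1}\ge e^2B_i-1$ for $i\ge1$. So $\sum e^{-I_m}<\infty$ as well.

Suppose that the survival probability is $p>0$. By Markov's inequality, the event $\{1\le K_{2i}\le(i+1)x_{2i}\}$ has probability at least $p/2$ for large $i$. On this event, Stirling's formula and Lemma~\ref{lem:H} give
\[
\P(K_{2i+2}=0\mid K_{2i})\ge c\sum_{|k-B_i|\le B_i^{3/4}}B_i^{-1/2}e^{-B_ih(k/B_i)}\ge c'B_i^{1/4}e^{-h(1)B_i}
\]
for constants $c,c'>0$. The right side has order $1/\{i(\log i)^{7/8}\}$ and is not summable. This contradicts the disjointness of the events $\{K_{2i}>0,\,K_{2i+2}=0\}$.
\end{proof}

\end{document}
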